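# Split-Free Weighting for the Selection of Heterogeneous Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

To test whether an estimator of heterogeneous treatment effects is the best in a pool, one can average its estimated relative errors with exponential weights. Existing calibrations learn the weights on held-out data and require the weighting parameter to satisfy $\lambda=o(\sqrt n)$. We ask whether the weights can be computed from the same data that they average, with any $\lambda$, and still be calibrated exactly. In the Gaussian limit experiment they can. We construct a p-value by integrating along the flow that the weights generate. It is valid for every bounded, smooth, nonnegative weighting rule and every covariance matrix. For doubly robust scores, we prove asymptotic error control at and beyond $\lambda\asymp\sqrt n$, with exponentially many candidates and no stability assumption on the nuisance learners. Exponential weights then attain the minimax separation rate. A bagged version attains the locally minimax rate of the half-sample test of Kim and Ramdas, and has full-sample power when only one competitor is relevant.

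## 1 Introduction

An analyst who estimates heterogeneous treatment effects (HTEs) usually has several fitted models and no observed effects against which to score them. The difference between the mean squared errors of two models can nevertheless be estimated [2]. Guo and Gao [1] turn these relative errors into a confidence set for the best model. Following Zhang, Lee and Lei [3], they test each candidate with an exponentially weighted average of its relative errors, so that clearly inferior competitors drop out.

The difficulty is that the weights depend on the data. To retain a normal critical value, [1] learns them on inner folds nested within the folds used for nuisance estimation. It also assumes that the nuisance learners are stable and requires $\lambda=o(\sqrt n)$. The last condition makes the weights asymptotically equal on competitors whose errors differ by $O(n^{-1/2})$. Kim and Ramdas [4] observe that the power guarantee known under this condition falls short of the minimax rate. They attain the locally minimax rate by choosing one competitor on half of the sample, which leaves only half for the test.

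In this paper we ask for the correct p-value when the weights are learned on the whole sample. The answer rests on one observation. Nonnegative weights define curves in the space of relative errors, and every null likelihood ratio is nonincreasing along these curves. Conditioning on the curve through the data therefore leaves a one-sided problem in one dimension.

Our contributions are as follows.

- We calibrate arbitrary smooth data-dependent weights in the Gaussian experiment, with no splitting or randomization (Theorem 3.3).
- We prove familywise error rate (FWER) control for HTE selection without inner folds, nuisance stability or a lower bound on variances (Theorem 3.2). This covers values of $\lambda$ at which the normal critical value fails (Proposition 3.1).
- We show that one weighted test combines the local rate of [4] with the power of an oracle who knows the single relevant competitor (Theorem 4.2).

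**Organization.** Section 2 sets up the problem. Section 3 gives the procedure and its error control, Section 4 studies power, and Section 5 concludes. Related work and the remaining proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal Background

We observe $n$ i.i.d. triples $(X_i,W_i,Y_i)$ of covariates, binary treatment and outcome. Treatment is unconfounded given the covariates. Write $e(x)=\mathbb P(W=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid W=a,X=x]$. The conditional average treatment effect is $\tau=\mu_1-\mu_0$. It is the conditional mean, given $X$, of
$$\Gamma=\mu_1(X)-\mu_0(X)+\frac{W(Y-\mu_1(X))}{e(X)}-\frac{(1-W)(Y-\mu_0(X))}{1-e(X)}.$$

### 2.2 Evaluation Metrics: Relative Error

We are given $p\ge2$ candidates, trained on independent data and treated as fixed. Fix the candidate $\hat\tau_r$ under test, and relabel its competitors $s=1,\dots,d$, where $d=p-1$. The relative errors and their scores [2] are
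$$\delta_s=\mathbb E(\hat\tau_r-\tau)^2-\mathbb E(\hat\tau_s-\tau)^2=\mathbb E\psi_{i,s},$$
$$\psi_{i,s}=\hat\tau_r^2(X_i)-\hat\tau_s^2(X_i)-2\{\hat\tau_r(X_i)-\hat\tau_s(X_i)\}\Gamma_i .$$
The feasible versions $\hat\Gamma_i$ and $\hat\psi_i$ use estimates $\tilde\mu_0,\tilde\mu_1,\tilde e$ fitted on the half of the sample that excludes unit $i$. This ordinary cross-fitting is the only split we use.

The distribution and the pool may change with $n$.

**Assumption 2.1 (Boundedness and overlap).** The outcome, the candidates and $\tilde\mu_0,\tilde\mu_1$ are uniformly bounded. Both $e$ and $\tilde e$ are uniformly bounded away from $0$ and $1$. The outcome unit is chosen so that $|\psi_{i,s}|,|\hat\psi_{i,s}|\le1$.

**Assumption 2.2 (Nuisance accuracy).** For some $\epsilon_n\to0$, for both halves and for $a=0,1$,
$$\|\tilde\mu_a-\mu_a\|_{L^2}+\|\tilde e-e\|_{L^2}+\sqrt n\,\|(\tilde\mu_a-\mu_a)(\tilde e-e)\|_{L^1}=O_p(\epsilon_n).$$

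### 2.3 Problem Formalization

Put
$$m=\sqrt n\,\delta,\qquad V=\operatorname{Cov}(\psi_1),\qquad S=n^{-1/2}\sum_i\hat\psi_i,$$
and let $\hat V$ be the sample covariance of the $\hat\psi_i$, with divisor $n$. Candidate $r$ is a winner when $H_0^r:m\le0$ holds coordinatewise. Ties are allowed. We seek a small set $\hat{\mathcal S}$ that contains any given winner with asymptotic probability at least $1-\alpha$. When the winner is unique, this is FWER control.

The *Gaussian experiment* is the problem with $S\sim N(m,V)$ and $V$ known. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest absolute entry of a vector or matrix.

## 3 Testing Procedures

### 3.1 A Naive Approach

One could simply increase $\lambda$ in the test of [1]. That test cuts each half of the sample into $K$ inner folds. It averages a unit's scores with weights proportional to $\exp(\lambda\bar\psi_s)$, where $\bar\psi$ is the mean score on the other inner folds of the same half. It then compares the $t$-statistic of these $n$ averages with $z_{1-\alpha}$.

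**Proposition 3.1 (Failure of the normal critical value).** For every $K\ge2$ and $\varepsilon>0$ there are a randomized trial with known nuisance functions, a tied pool and a constant $\beta$ such that this test, with $\lambda=\beta\sqrt n$, satisfies
$$\liminf_n\mathbb P(\text{reject }H_0^r)\ge1-\Phi\Big(z_{1-\alpha}\big/\sqrt{1+(K-1)e^{-1}}\Big)-\varepsilon .$$

For $\alpha=0.1$ and $K=5$, the bound is about $0.21$. The proof is in Appendix B.

### 3.2 Proposed Method

**Motivation.** Suppose $V$ is invertible. The log likelihood ratio of $N(m,V)$ to $N(0,V)$ is $m^\top V^{-1}x$ plus a constant. Its derivative in the direction $V\omega$ is $\langle\omega,m\rangle$. Under $H_0^r$ this is nonpositive for every $\omega\ge0$, even if $\omega$ varies with $x$.

#### 3.2.1 Testing Rule

A *weighting rule* is a bounded $C^1$ map $\omega:\mathbb R^d\to[0,\infty)^d$. Its *orbit* through $S$ solves
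$$\dot x_t=V\omega(x_t),\qquad x_0=S,\qquad t\in\mathbb R. \tag{1}$$
Define
$$D(x)=\operatorname{tr}\{V\nabla\omega(x)\},\qquad H(x)=\langle\omega(x),x\rangle-D(x),\qquad \rho(t)=\exp\Big(-\int_0^tH(x_u)\,du\Big). \tag{2}$$
Here $H$ is the weighted relative error minus Stein's correction for reusing the data. For a horizon $T>0$, the p-value is
$$P_T=R_T[\rho],\qquad\text{where}\quad R_T[f]=\frac{\int_0^{2T}f(t)\,dt}{\int_{-T}^{T}f(t)\,dt}. \tag{3}$$
If $\rho$ is integrable, we also allow $T=\infty$. For constant weights, $P_\infty$ is the p-value of the one-sided $z$-test.

Let $\pi_s(x)=e^{\beta x_s}/\sum_ue^{\beta x_u}$, with $\beta>0$. We study two rules in detail.

- **Plain weights:** $\omega=\pi$. These are the weights of [1] with $\lambda=\beta\sqrt n$, computed on the full sample. In this case $D=\beta(\sum_s\omega_sV_{ss}-\omega^\top V\omega)$.
- **Bagged weights:** $\omega(x)=\mathbb E\,\pi(x+\zeta)$ with $\zeta\sim N(0,V)$.

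Set $\kappa=\beta$ for plain weights and $\kappa=1$ for bagged weights.

> **Algorithm 1: Orbit-Calibrated Selection Set**
>
> 1. Cross-fit the nuisance functions.
> 2. For each candidate $r$, compute $S$ and $\hat V$.
> 3. With $\hat V$ in place of $V$ throughout, solve (1) on $[-T,2T]$ and evaluate (3).
> 4. Return $\hat{\mathcal S}=\{r:P_T>\alpha\}$.

#### 3.2.2 FWER Control

**Theorem 3.2 (FWER control).** Use plain or bagged weights. Suppose Assumptions 2.1 and 2.2 hold and
$$(1+\beta)^4\,e^{3(1+\kappa)T}\,(\log p)^{3/2}\,(\epsilon_n+n^{-1/6})\to0. \tag{4}$$
Then every sequence of winners $r$ satisfies $\liminf_n\mathbb P(r\in\hat{\mathcal S})\ge1-\alpha$.

For fixed $p$ and $T$, condition (4) holds whenever $\lambda=O(\sqrt n)$. If $\epsilon_n$ decays polynomially, then for some $c>0$ it permits $\lambda\le n^{1/2+c}$, $\log p\le n^c$ and $(1+\kappa)T\le c\log n$.

**Proof.** We compare $P_T$ with a version that knows $m$. Let
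$$\rho^m(t)=\rho(t)\exp\int_0^t\langle\omega(x_u),m\rangle\,du,\qquad U_\theta=R_T[e^{-\theta t}\rho^m(t)].$$
For positive continuous $f$ and $g$,
$$R_T[gf]\le R_T[f]\quad\text{if $g$ is nonincreasing on }[-T,2T]. \tag{5}$$
To see this, let $A,B,C$ be the integrals of $f$ over $[-T,0]$, $[0,T]$ and $[T,2T]$. Then $R_T[f]=(B+C)/(A+B)$, and multiplication by $g$ scales $A,B,C$ by nonincreasing factors.

Under $H_0^r$, (5) gives $P_T\ge U_0$ for every data set. The following two results control $U_0$.

**Theorem 3.3 (Exact calibration).** In the Gaussian experiment, let $V$ be any positive semidefinite matrix and $\omega$ any weighting rule.

1. For all $m$, $T<\infty$ and $\alpha\in(0,1)$, we have $\mathbb P(U_0\le\alpha)\le\alpha$. In particular, $\mathbb P(P_T\le\alpha)\le\alpha$ when $m\le0$.
2. Suppose $\rho$ is integrable for every starting point. Then $P_T\to P_\infty$ as $T\to\infty$, and $P_\infty$ is exactly uniform when $m=0$. Integrability holds for plain and bagged weights, for every $\beta$, if $w^\top Vw>0$ for all probability vectors $w$.

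**Theorem 3.4 (Gaussian approximation).** Under the conditions of Theorem 3.2, let $m$ and $\theta$ be arbitrary deterministic sequences. Let $\hat U_\theta$ be computed from $(S,\hat V)$, and let $U_\theta$ be computed in the Gaussian experiment. For every fixed bounded $\chi$ with three bounded continuous derivatives,
$$\mathbb E\chi(\log\hat U_\theta)-\mathbb E\chi(\log U_\theta)\to0.$$

These are proved in Appendices C and D. Take $\alpha'\in(\alpha,1)$ and a smooth $\chi$ that decreases from $1$ to $0$ on $[\log\alpha,\log\alpha']$. Then
$$\mathbb P(P_T\le\alpha)\le\mathbb E\chi(\log\hat U_0)\le\alpha'+o(1).$$
Letting $\alpha'\downarrow\alpha$ proves Theorem 3.2. ∎

Theorem 3.3 places no limit on how sensitive the weights are. It also covers a value of $\lambda$ chosen as a smooth function of $S$.

## 4 Power Analysis

The test rejects once the weighted signal is large compared with the corrected noise.

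**Theorem 4.1 (Power of a weighting rule).** In the Gaussian experiment, let
$$v=\mathbb E\big|\langle\omega(S),S-m\rangle-D(S)\big|,\qquad c_\alpha=\log(1+4/\alpha).$$
For every $\theta\ge c_\alpha/T$, we have $\mathbb P(U_\theta>\alpha)\le(1+2c_\alpha)v/\theta$. Consequently,
$$\mathbb P(P_T>\alpha)\le\mathbb P\Big(\min_{-T\le t\le2T}\langle\omega(x_t),m\rangle<\theta\Big)+\frac{(1+2c_\alpha)v}{\theta}.$$

To bound $v$, we use the second-order Stein identity [13]. For a standard normal vector $N$ and a Lipschitz vector field $f$, it states that $\mathbb E(\langle N,f(N)\rangle-\operatorname{div}f(N))^2=\mathbb E|f(N)|^2+\mathbb E\operatorname{tr}\{(\nabla f(N))^2\}$. For Lipschitz $\omega$, this gives
$$v^2\le\mathbb E\,\omega^\top V\omega+\mathbb E\operatorname{tr}\{(V\nabla\omega)^2\}. \tag{6}$$
The first term is the noise variance obtained by applying the learned weights to a fresh sample of size $n$. The second is the cost of reuse. For bagged weights and $V_{ss}\le1$, each term is at most one, whatever $p$ and $\lambda$ (Appendix D).

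We now return to HTE selection. Label the best competitor $1$ and put $g_s=m_1-m_s$. If $r$ is not a winner, its excess error is $m_1/\sqrt n$. Following [4], define the confusion set
$$\mathcal C=\{s:\ m_1/2\le g_s\le8\sqrt{\log p}\}.$$

**Theorem 4.2 (Rates and efficiency).** Suppose Assumption 2.1 holds. For parts (b) and (c), suppose that Assumption 2.2 and (4) also hold.

**(a)** With plain weights, $r\notin\hat{\mathcal S}$ whenever, for some $h\in(0,T]$,
$$\max_sS_s\ge\beta+\frac{\log d}{\beta}+h+\frac{\log(1+1/\alpha)}{h}.$$

**(b)** Use bagged weights with $\beta\ge\log p$ and $T\ge1$. Then $\mathbb P(r\in\hat{\mathcal S})\to0$ if
$$\frac{m_1}{T+\sqrt{\log(1+|\mathcal C|)}}\to\infty .$$

**(c)** Use either rule with $\beta\ge\sqrt{\log(pn)}$ and $T\le\sqrt{\log n}$. Suppose $V_{11}\to\sigma^2>0$ and $g_s\ge16\sqrt{\log(pn)}$ for all $s\ne1$. Then, with $\hat\sigma^2=\hat V_{11}$,
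$$P_T=(1+o_p(1))\,\Psi_{T\hat\sigma}(S_1/\hat\sigma),\qquad \Psi_u(z)=\frac{\Phi(z+2u)-\Phi(z)}{\Phi(z+u)-\Phi(z-u)}.$$

Both theorems are proved in Appendix E.

**Separation rates.** Take $\beta=\sqrt{\log p}$ and $T=h=1/\beta$ in (a). The weights of [1] then detect excess errors of order $\sqrt{\log p/n}$, and (4) reduces to $(\log p)^{7/2}(\epsilon_n+n^{-1/6})\to0$. For fixed $T$, part (b) gives the rate $\sqrt{(1\vee\log|\mathcal C|)/n}$. These are the global and local minimax rates established in [4] for sub-Gaussian means.

**Full-sample power.** The function $\Psi_u$ is decreasing and tends to $1-\Phi$ as $u\to\infty$. At $\alpha=0.1$ and $u=4$, the critical value in (c) is already $1.283$, against $z_{0.9}=1.282$. If $m_1\to m_*$, the limiting power tends to $\Phi(m_*/\sigma-z_{1-\alpha})$ as $T$ grows. The half-sample test has power $\Phi(m_*/(\sqrt2\sigma)-z_{1-\alpha})$ here, so it needs twice the data. Bagged weights with $\beta=\log(pn)$ and a large fixed $T$ satisfy (b) and (c) together.

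**Many slightly better competitors.** In the Gaussian experiment, let $V=I$ and $m=\theta\mathbf 1$, and use plain weights. The AM–GM inequality gives $\omega_1\le d^{-1}e^{\beta(S_1-\bar S)}$, so $\mathbb E|\omega|^2\le e^{2\beta^2}/d$. Since $0\preceq\nabla\omega\preceq\beta\operatorname{diag}(\omega)$, (6) gives $v^2\le(1+\beta^2)e^{2\beta^2}/d$.

Choose $\beta=\frac12\sqrt{\log d}$ and $T=d^{1/4}$. The test keeps the rate in (a), and by Theorem 4.1 it also detects $\theta\gg d^{-1/4}\sqrt{\log d}$. By comparison, the max-statistic test has trivial power when $\theta=o(1/\sqrt{\log d})$. A split test against one selected competitor has trivial power when $\theta=o(1)$.

## 5 Conclusion

The inner split and the condition $\lambda=o(\sqrt n)$ serve the normal critical value. Once the weighted relative error is calibrated along its orbit, both can be removed, together with the stability assumption.

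The results have limits. Outside the Gaussian experiment, we need bounded scores and condition (4), whereas [3] and [4] do not restrict $p$ and [4] allows heavy tails. We treat the integrals and the bagging expectation as exactly computed, and we report no numerical experiments.

## References

[1] J. Guo and Z. Gao. Trustworthy selection of heterogeneous treatment effect estimators. arXiv:2511.18464, 2025.

[2] Z. Gao. Trustworthy assessment of heterogeneous treatment effect estimator via analysis of relative error. *AISTATS*, 2025.

[3] T. Zhang, H. Lee and J. Lei. Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060, 2024.

[4] I. Kim and A. Ramdas. Locally minimax optimal and dimension-agnostic discrete argmin inference. arXiv:2503.21639, 2025.

[5] G. Cox and X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies*, 2023.

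[6] I. Andrews, J. Roth and A. Pakes. Inference for linear conditional moment inequalities. *Review of Economic Studies*, 2023.

[7] V. Chernozhukov, D. Chetverikov and K. Kato. Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies*, 2019.

[8] A. B. Cruzeiro. Équations différentielles ordinaires: non explosion et mesures quasi-invariantes. *Journal of Functional Analysis*, 1983.

[9] J. S. Liu and C. Sabatti. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 2000.

[10] G. Rotskoff and E. Vanden-Eijnden. Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Physical Review Letters*, 2019.

[11] A. C. Davison, D. A. S. Fraser, N. Reid and N. Sartori. Accurate directional inference for vector parameters in linear exponential families. *JASA*, 2014.

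[12] A. P. Calderón. Ergodic theory and translation-invariant operators. *PNAS*, 1968.

[13] P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.

[14] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.

[15] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[16] T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

[17] Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

[18] How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

## Appendix A: Related Work

### A.1 Argmin Inference

Learned comparisons have been calibrated by stability [1, 3] and by splitting [4]. The closest exact results are conditional tests of moment inequalities [5, 6], which use the polyhedral structure of a projection or a maximum. For $V=I$ and the nonsmooth rule $\omega(x)=x_+$, the orbits (1) are rays, and $P_\infty$ is the conditional chi-squared p-value of [5]. Theorem 3.3 permits curved orbits, and hence general weights.

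Moment selection [7] discounts inferior competitors for the max statistic. Adaptive inference on the winner's mean is studied in [16, 17]. Proposition 3.1 is only a motivating example; see [18] for worst-case bounds on cross-validated standard errors.

### A.2 Integration Along Orbits

The change of variables (8) below is classical [8]. Conditional laws on orbits are used in Monte Carlo [9, 10], and ratios of integrals along straight lines appear in directional tests [11]. Our finite-horizon argument uses the transference idea of [12]. The Gaussian approximation uses Lindeberg replacement as in [14], and bagging is due to [15]. To our knowledge, the use of the flow of the weights to calibrate a test of a composite inequality null is new.

## Appendix B: Proof of Proposition 3.1

Let $X$ be uniform on $\{1,\dots,d\}$, let $W$ be a fair coin, and let $Y$ be a fair sign, all independent. Take $\hat\tau_r\equiv-1$ and $\hat\tau_s=-1+2\cdot\mathbf 1\{X=s\}$. Since $\tau=0$, all candidates tie. The scores $8\cdot\mathbf 1\{X=s\}(2W-1)Y$ are uncorrelated, with variance $\sigma^2=64/d$. Choose $\beta=(K-1)/(\sigma\sqrt{2K})$.

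As $n\to\infty$, the standardized sums of the $2K$ folds converge to independent vectors $G_k\sim N(0,I_d)$. The statistic converges to
$$\sum_k\langle\omega_k,G_k\rangle\Big/\Big(\sum_k|\omega_k|^2\Big)^{1/2},\qquad \omega_{k,s}\propto w_{k,s}=\exp\sum_lG_{l,s},$$
where $l$ ranges over the other folds in the half containing $k$.

Now let $d\to\infty$. The averages $d^{-1}\sum_sw_{k,s}$ have a common limit, and $d^{-1}\sum_sw_{k,s}^2\to e^{2(K-1)}$. The sums $d^{-1/2}\sum_sw_{k,s}G_{k,s}$ are jointly asymptotically normal, with mean zero and variance $e^{2(K-1)}$. Their covariance is zero across halves. Within a half it is $(\mathbb E\,Ne^N)^2e^{2(K-2)}=e^{2K-3}$, where $N\sim N(0,1)$.

The limit law is therefore $N(0,1+(K-1)e^{-1})$. It remains to fix $d$ large enough. ∎

## Appendix C: Proof of Theorem 3.3

We record some facts about $F(x)=\beta^{-1}\log\sum_se^{\beta x_s}$:
$$\nabla F=\pi,\qquad F(x)\ge\max_sx_s,\qquad 0\le F(x)-\langle\pi(x),x\rangle\le\frac{\log d}{\beta}. \tag{7}$$
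The last holds because the difference is the entropy of $\pi(x)$ divided by $\beta$.

**Step 1: Change of variables.** Write $S=m+AN$, with $A=V^{1/2}$ and $N$ standard normal. The bounded $C^1$ field $z\mapsto A\omega(m+Az)$ generates a flow of diffeomorphisms $\varphi_t$, and $x_t=m+A\varphi_t(N)$. Along the flow,
$$\frac{d}{dt}\frac{|\varphi_t|^2}{2}=\langle\omega(x_t),x_t-m\rangle,\qquad \frac{d}{dt}\log\det\nabla\varphi_t=D(x_t).$$
The second identity is Liouville's formula. With $\gamma$ the standard normal density, it follows that
$$\rho^m(t)=\frac{\gamma(\varphi_t(N))\det\nabla\varphi_t(N)}{\gamma(N)}.$$
Hence, for every measurable $f\ge0$ and every $t$,
$$\mathbb E[f(x_t)\rho^m(t)]=\mathbb Ef(S). \tag{8}$$
Restarting the orbit at $x_t$ replaces $\rho^m(\cdot)$ by $\rho^m(t+\cdot)/\rho^m(t)$.

**Step 2: Validity.** Let $\nu(dt)=\rho^m(t)\,dt$, and regard $U_0$ as a function of the starting point. Then
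$$U_0(x_t)\le\alpha\iff\nu[t,t+2T]\le\alpha\,\nu[t-T,t+T].$$
Fix $M>0$ and let $J$ be the closed set of such $t$ in $[0,M]$. Put $t_1=\min J$ and $t_{i+1}=\min(J\cap[t_i+2T,M])$, stopping when the set is empty.

The intervals $[t_i,t_i+2T]$ cover $J$. The intervals $[t_i-T,t_i+T]$ have disjoint interiors. Therefore
$$\nu(J)\le\alpha\,\nu[-T,M+T].$$
Taking expectations with (8) gives $M\,\mathbb P(U_0\le\alpha)\le\alpha(M+2T)$. Let $M\to\infty$. The claim about $P_T$ follows from (5).

**Step 3: Exactness.** The convergence $P_T\to P_\infty$ follows from integrability. Let $m=0$ and $I(S)=\int\rho$. Since $P_\infty(x_t)=\int_t^\infty\rho/I(S)$, substitution gives, for measurable $f\ge0$,
$$\int_{\mathbb R}f(P_\infty(x_t))\,\frac{\rho(t)}{I(S)}\,dt=\int_0^1f.$$
Apply (8) to the integrand, viewing $S$ as the point reached from $x_t$ at time $-t$. Its expectation is
$$\mathbb E\frac{f(P_\infty(S))}{I(x_{-t})}=\mathbb E\frac{f(P_\infty(S))\,\rho(-t)}{I(S)}.$$
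Integrating over $t$ gives $\mathbb Ef(P_\infty)=\int_0^1f$.

Finally, both of our rules have the form $\omega=\nabla\bar F$, with $\bar F=F$ or $\bar F=\mathbb EF(\cdot+\zeta)$. The function $H-\bar F$ is bounded, by (7) and the boundedness of $D$. Under the stated condition, $\frac d{dt}\bar F(x_t)=\omega^\top V\omega$ is bounded below by a positive constant. Thus $\rho$ has Gaussian tails. ∎

## Appendix D: Proof of Theorem 3.4

All covariance matrices here have diagonal entries at most one. Thus $|V^{1/2}w|\le\|w\|_1$ and $\|V^{1/2}w\|\le|w|$ for complex vectors $w$. We write $\omega_V$ and $D_V$ to show the dependence on $V$. Put
$$b=1+\beta,\qquad L=\log p,\qquad \Lambda=C_0b^4e^{3(1+\kappa)T},$$
where $C_0$ is a large absolute constant.

**Step 1: Bounds on the weights.** At real points,
$$\|V^{1/2}\nabla\omega_VV^{1/2}\|_{\rm op}\le\kappa. \tag{9}$$
For plain weights, this matrix is positive semidefinite with trace $D\le\beta$. For bagged weights, Gaussian integration by parts writes it as $\mathbb E[V^{1/2}\pi(x+V^{1/2}N)N^\top]$. By Bessel's inequality, its squared Frobenius norm is at most $\mathbb E|V^{1/2}\pi|^2\le1$. With (6), this also proves $v\le\sqrt2$ for bagged weights.

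On the convex set $\Omega=\{x\in\mathbb C^d:\beta\|\operatorname{Im}x\|<1\}$,
$$\Big|\sum_se^{\beta x_s}\Big|\ge\cos(1)\sum_s|e^{\beta x_s}|.$$
So $\pi$ is holomorphic there, with $\|\pi\|_1\le2$. Iterate the identity $\partial_u\pi_s=\beta\pi_s(\mathbf 1\{s=u\}-\pi_u)$. For $k\le3$, the absolute values of all $k$th partial derivatives of all components of $\pi$ then sum to at most $C\beta^k$. The same bounds hold for $\omega_V$, because $\Omega$ is invariant under real translations.

For centered Gaussian vectors $\zeta,\zeta'$ with covariances $V,V'$, Gaussian interpolation gives
$$\mathbb Ef(\zeta')-\mathbb Ef(\zeta)=\frac12\int_0^1\sum_{s,u}(V'-V)_{su}\,\mathbb E\,\partial_{su}f\big(\sqrt{q}\,\zeta'+\sqrt{1-q}\,\zeta\big)\,dq,$$
with $\zeta$ and $\zeta'$ independent. Combine this with Taylor's formula. If $x$ is real, $x+h\in\Omega$ and $\|V'-V\|\le\eta$, then
$$\|\omega_{V'}(x+h)-\omega_V(x)\|_1+|D_{V'}(x+h)-D_V(x)|\le Cb^2\|h\|+Cb^3\eta, \tag{10}$$
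$$\|\omega_{V'}(x+h)-\omega_V(x)-\nabla\omega_V(x)h\|_1\le C_1b^2(\|h\|^2+\eta), \tag{11}$$
where $C_1\ge2$ is absolute.

**Step 2: Perturbing the orbit.** Let $G(\xi,V)$ be $\log U_\theta$ computed from $(m+\xi,V)$. Take $\xi$ real and $\xi'$ complex, and set $\eta=\|\xi'-\xi\|+\|V'-V\|$. We claim that $G$ extends holomorphically in $\xi'$, with
$$|G(\xi',V')-G(\xi,V)|\le4\Lambda(1+\|\xi\|)\eta, \tag{12}$$
whenever the right side is at most one.

Write the orbit as $x_t=m+\xi+Va_t$, where $\dot a_t=\omega_V(x_t)$ and $a_0=0$. Use primes for the perturbed orbit. Then
$$h_t:=x'_t-x_t=k_t+V(a'_t-a_t),\qquad k_t:=\xi'-\xi+(V'-V)a'_t .$$
Consider times $|t|\le2T$ up to which $\|h_t\|\le1/(C_1b^2)$. At these times $x'_t\in\Omega$, so $\|a'_t\|_1\le4T$ and $\|k_t\|\le(1+4T)\eta$.

Put $y_t=V^{1/2}(a'_t-a_t)$, so that $\|h_t\|\le\|k_t\|+|y_t|$. By (9) and (11),
$$|\dot y_t|\le\kappa|y_t|+Cb\|k_t\|+\|h_t\|+C_1b^2\eta\le(1+\kappa)|y_t|+Cb^2(1+T)\eta .$$
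Gronwall's inequality yields
$$\|h_t\|\le Cb^2(1+T)^2e^{2(1+\kappa)T}\eta .$$
For large $C_0$, this is below $1/(2C_1b^2)$. By continuation, the perturbed orbit exists and obeys this bound for all $|t|\le2T$. It depends holomorphically on its initial point.

We have $-\frac d{dt}\log\rho^m=\omega_V(x_t)^\top(x_t-m)-D_V(x_t)$ and $\|x_t-m\|\le\|\xi\|+2T$. By (10), the perturbation changes $\log\rho^m(t)$ by at most
$$Cb^4(1+T)^4e^{2(1+\kappa)T}(1+\|\xi\|)\eta\le w:=\Lambda(1+\|\xi\|)\eta\le\tfrac14 .$$
The two integrals in $U_\theta$ have positive integrands before the perturbation. Each is therefore multiplied by a factor within $e^w-1$ of one. The logarithm of such a factor has modulus at most $2w$. This proves (12).

Cauchy's estimate on complex lines now bounds the directional derivatives:
$$|\nabla^kG(\xi,V)[u,\dots,u]|\le k!\,\{4\Lambda(1+\|\xi\|)\|u\|\}^k. \tag{13}$$

**Step 3: Removing the nuisance and covariance estimates.** Let $\xi=n^{-1/2}\sum_i(\psi_i-\delta)$. Hoeffding's inequality gives $\|\xi\|=O_p(\sqrt L)$. Conditionally on the training half,
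$$\mathbb E[\hat\Gamma-\Gamma\mid X]=(\tilde e-e)\Big\{\frac{\tilde\mu_1-\mu_1}{\tilde e}+\frac{\tilde\mu_0-\mu_0}{1-\tilde e}\Big\}.$$
On the other half, the vectors $\hat\psi_i-\psi_i$ are conditionally i.i.d. and bounded. Their coordinates have means $O_p(\epsilon_n/\sqrt n)$, uniformly. They share the envelope $C|\hat\Gamma_i-\Gamma_i|$, whose second moment is $O_p(\epsilon_n^2)$.

Bernstein's inequality and a union bound give $\|S-m-\xi\|=O_p(\epsilon_n\sqrt L+L/\sqrt n)$. The envelope and Hoeffding's inequality give $\|\hat V-V\|=O_p(\epsilon_n+\sqrt{L/n})$. Thus
$$\eta_n:=\|S-m-\xi\|+\|\hat V-V\|=O_p\big(L(\epsilon_n+n^{-1/2})\big). \tag{14}$$
By (4) and (12), $\log\hat U_\theta-G(\xi,V)=o_p(1)$.

**Step 4: Lindeberg replacement.** Let $f=\chi(G(\cdot,V))$. Replace the $n$ summands of $\xi$, one at a time, by independent $N(0,V/n)$ vectors. At each replacement, expand $f$ to second order about the sum $\xi^{(i)}$ of the other terms. The terms of order at most two cancel in expectation.

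By (13), the expected remainder for either summand $u$ is at most
$$C\Lambda^3\,\mathbb E\big[(1+\|\xi^{(i)}\|+\|u\|)^3\|u\|^3\big]\le C\Lambda^3L^3n^{-3/2}.$$
Here we used that every coordinate of $\xi^{(i)}$ and of $\sqrt n\,u$ is sub-Gaussian with variance proxy one. The total error is $O(\Lambda^3L^3n^{-1/2})$, which tends to zero by (4). ∎

## Appendix E: Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We have
$$\dot\rho^m(t)=-\{\langle\omega(x_t),x_t-m\rangle-D(x_t)\}\rho^m(t).$$
So (8) gives $\mathbb E|\dot\rho^m(t)|=v$ for every $t$. Since $\rho^m(0)=1$,
$$\theta\int_0^{2T}e^{-\theta t}\rho^m(t)\,dt\le1+\int_0^\infty e^{-\theta t}|\dot\rho^m(t)|\,dt.$$
By Markov's inequality, this exceeds $2$ with probability at most $v/\theta$.

Let $h=c_\alpha/\theta\le T$. Except with probability $2hv$, we have $\int_{-h}^0|\dot\rho^m|\le1/2$. Then $\rho^m\ge1/2$ on $[-h,0]$, and
$$\theta\int_{-T}^Te^{-\theta t}\rho^m(t)\,dt\ge\tfrac12(e^{c_\alpha}-1)=2/\alpha .$$
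Outside these two exceptional events, $U_\theta\le\alpha$. If $\langle\omega(x_t),m\rangle\ge\theta$ on $[-T,2T]$, then (5) gives $P_T\le U_\theta$. ∎

**Proof of Theorem 4.2(a).** We have $0\le\frac d{dt}F(x_t)\le1$ and $D\le\beta$. By (7), for all $t\ge-h$,
$$H(x_t)\ge\max_sS_s-h-\frac{\log d}\beta-\beta\ge c:=\frac{\log(1+1/\alpha)}h .$$
Hence $\int_0^{2T}\rho\le1/c$ and $\int_{-h}^0\rho\ge(e^{ch}-1)/c=1/(\alpha c)$. Thus $P_T\le\alpha$. ∎

**Proof of Theorem 4.2(b).** Let $\mathcal B=\{s:g_s\ge m_1/2\}$. Take $\xi$ as in (14), draw $\zeta\sim N(0,\hat V)$ given the data, and put
$$y=\xi+\zeta,\qquad M=\max_{s\in\mathcal B}(y_s-y_1-g_s/2)_+,$$
with $M=0$ if $\mathcal B$ is empty. Each $y_s-y_1$ is sub-Gaussian with variance proxy $8$. Treating $\mathcal C$ and $\mathcal B\setminus\mathcal C$ separately gives
$$\mathbb EM\le4\sqrt{\log(1+|\mathcal C|)}+\int_0^\infty p\,e^{-(4\sqrt{\log p}+u)^2/16}\,du\le4\sqrt{\log(1+|\mathcal C|)}+4 .$$

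For $|t|\le2T$, let $x=x_t+\zeta$. Then $\|x-m-y\|\le2T+\eta_n$. So for $s\in\mathcal B$, the coordinates of $x$ satisfy
$$g_s/2\le\max_ux_u-x_s+M+4T+2\eta_n .$$
By (7), $\sum_s\pi_s(x)(\max_ux_u-x_s)\le1$. Multiply the last display by $\pi_s(x)$, sum over $\mathcal B$, and average over $\zeta$. Uniformly in $|t|\le2T$, this gives
$$\langle\omega(x_t),m\rangle\ge\frac{m_1}2-\sum_{s\in\mathcal B}\omega_s(x_t)g_s\ge\frac{m_1}2-2-2\,\mathbb E_\zeta M-8T-4\eta_n .$$
With probability tending to one, the right side is at least $\theta=m_1/4$. Then $P_T\le\hat U_\theta$ by (5).

Theorem 4.1 with $v\le\sqrt2$ gives $\mathbb P(U_\theta>\alpha/2)\to0$. Apply Theorem 3.4 with $\chi$ increasing from $0$ to $1$ on $[\log(\alpha/2),\log\alpha]$. It follows that $\mathbb P(\hat U_\theta>\alpha)\to0$. ∎

**Proof of Theorem 4.2(c).** Put $\ell=\sqrt{\log(pn)}$. By Hoeffding's inequality and (14), $\|S-m\|\le2\ell$ with probability tending to one. On this event, $\|x_t-m\|\le4\ell$ for $|t|\le2T$.

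The bagging noise satisfies $\|\zeta\|\le3\ell$ except with conditional probability $n^{-2}$. For plain weights, take $\zeta=0$. When $\|\zeta\|\le3\ell$, the first coordinate of $x_t+\zeta$ exceeds every other coordinate by at least $2\ell$. Since $\beta\ge\ell$,
$$1-\omega_1(x_t)\le de^{-2\ell^2}+n^{-2}\le2n^{-2}.$$

Let $A_s$ be the columns of $\hat V^{1/2}$. Then
$$0\le D\le\beta\sum_s\omega_s|A_s-A_1|^2\le4\beta(1-\omega_1).$$
Also $\|x_t\|\le\sqrt n+2T$, and (4) implies $\beta\le n$ eventually. Thus $H(x_t)=S_1+t\hat\sigma^2+O(1/n)$ uniformly for $|t|\le2T$, and
$$\rho(t)=(1+o(1))\exp(-tS_1-t^2\hat\sigma^2/2)$$
uniformly on the same interval. Substituting into (3) gives the claim. ∎
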